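\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sv}{\mathbb{S}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\X}{\bm{X}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}

\begin{document}

\title{A Short Proof of the Variance Formula for\\ Randomized Saturation Designs under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

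\begin{abstract}
A randomized saturation design shuffles a list of treatment proportions among clusters, and then treats a random subset of the prescribed size in each cluster. Cai, Pouget-Abadie and Airoldi showed that, under linear interference, the variance of the difference-in-means estimator is asymptotically a five-term expression in the second, third and fourth central moments of the list. We prove this in half a page by counting degrees. The proof shows that the formula has no remainder, whatever the number and size of the clusters. A second short argument gives the five coefficients exactly and in closed form. For bounded outcomes and interference, they agree with the original coefficients to leading order, and they supply corrections that are needed to reach the accuracy originally stated.

\vspace{1.5em}

\noindent\textbf{Keywords:} Causal Inference, Interference, Saturation Designs, Symmetric Polynomials
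\end{abstract}

\tableofcontents

\section{Introduction}

When one unit's treatment can change another unit's outcome, it matters how the treated units are spread over the clusters of a population. A stratified design spreads them evenly, and a cluster-based design concentrates them. The randomized saturation designs of \citet{hudgens2008} cover the range in between. Choosing among them requires knowing how the variance of an estimator responds to the treatment proportions.

\citet{baird2018} study this question for isolated clusters. On a general network, \citet{karwa2018} compute the variance of the difference in means under complete randomization, and \citet{yu2022} compute the variance under saturation designs of a baseline-adjusted estimator that is linear in the assignment. The main theorem of \citet[Theorem~9]{cai2022} treats the difference in means under any randomized saturation design, with heterogeneous linear interference both inside and between clusters. Its proof, the only one we know of, expands the variance into covariances of products of assignment variables and sorts them by which indices and clusters coincide. The two lemmas on which it rests take some fifteen pages to prove, and one of them needs fourteen cases.

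\subsection*{Our contribution}

We show that the theorem can be proved without computing any covariance. The estimator has degree two in the assignment, so its variance is a symmetric polynomial of degree at most four in the treatment proportions. Once the mean proportion is fixed, such polynomials are spanned by five functions, and these are the five terms of the theorem.

We also compute the coefficients. After a change to the diagonal of the interference matrix, the estimator splits into three uncorrelated parts, whose variances follow from two lemmas of a few lines each. Neither proof uses a result of \citet{cai2022}, and neither involves an approximation.

The tools are classical. Handling finite-population moments through symmetric polynomials is the method of \citet{tukey1950,tukey1956}. Variances of quadratic permutation statistics go back at least to \citet{mantel1967}, and orthogonal decompositions for permutation and finite-population statistics appear in \citet{bloznelis2001} and \citet{barbour2005}. Our matrix centering is the U-centering of \citet{szekely2014}. \citet[Theorems~2.2 and~6.9]{zhang2026} gives its additive form and the permutation variance of a U-centered array, which is the variance in the one-block case of our Lemma~\ref{lem:quadratic}. The representation of the estimator as a quadratic form is from \citet{cai2022}. What we add is the use of these tools on both stages of the design, and the exact formula that results.

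Section~\ref{sec:designs} states the results, and Section~\ref{sec:conclusion} discusses their use. The proofs are in the appendix. A reader who wants only the main theorem needs Sections~\ref{sec:definitions} and~\ref{sec:variance} and Appendix~\ref{proof:main}.

\section{Randomized Saturation Designs}
\label{sec:designs}

\subsection{Definitions}
\label{sec:definitions}

We keep the standing conventions of \citet[Section~2.1]{cai2022}: clusters have equal size, and no rounding is needed. Thus $N=Mn$ units form $M$ clusters $\calC_1,\dots,\calC_M$ of size $n$, and a design is a vector $\bm\pi\in[0,1]^M$ for which every $n\pi_j$ is an integer. The first stage assigns the entries of $\bm\pi$ to the clusters by a uniformly random permutation. The second stage, independently in each cluster, treats a uniformly random subset containing the assigned proportion of units. Let $\Z\in\{0,1\}^N$ indicate the treated units.

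The numbers $n_t$ and $n_c=N-n_t$ of treated and control units are positive and held fixed, so $\bm\pi$ has mean $\mu:=n_t/N$. Its central moments are
\[
\mu_{kc}:=\frac1M\sum_{j=1}^M(\pi_j-\mu)^k ,
\]
so that $\mu_{1c}=0$ and $\mu_{2c}=\var[\bm\pi]$. We write $\mu+x_j$ for the proportion that $\calC_j$ receives. Then $\bm x=(x_1,\dots,x_M)$ is a uniformly random permutation of $\bm\pi-\mu\bm 1$.

Each unit $i$ has a nonempty set $\N_i$ of neighbors, not containing $i$. The linear interference model and the difference-in-means estimator are
\begin{align}
Y_i(\Z)&=\alpha_i+\beta_iZ_i+\frac{\gamma_i}{|\N_i|}\sum_{k\in\N_i}Z_k,\label{eq:model}\\
\hat\tau&=\sum_{i=1}^N\left(\frac{Z_i}{n_t}-\frac{1-Z_i}{n_c}\right)Y_i(\Z),\label{eq:estimator}
\end{align}
where $\alpha_i,\beta_i,\gamma_i$ are arbitrary real constants. Unconditional moments refer to both stages of the design.

\subsection{Variance under a linear interference model}
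\label{sec:variance}

\begin{theorem}\label{thm:main}
Under the model \eqref{eq:model}, there are coefficients $V_0,\dots,V_4$, determined by the outcome parameters, the clustered graph and $n_t$, such that for every design $\bm\pi$ with mean $n_t/N$,
\begin{equation}\label{eq:main}
\var[\hat\tau]=V_0+V_1\mu_{2c}+V_2\mu_{2c}^2+V_3\mu_{3c}+V_4(\mu_{4c}-\mu_{2c}^2).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{proof:main}. Theorem~9 of \citet{cai2022} asserts \eqref{eq:main} with a remainder $o(N^{-1})$ as $M,n\to\infty$. Theorem~\ref{thm:main} implies that statement, since its remainder is zero for all $M$ and $n$.

\subsection{Closed form of the coefficients}
\label{sec:closed}

From now on let $M,n\geqslant4$. For $\bm a,\bm a'\in\mathbb R^m$, let $\Sv(\bm a,\bm a'):=\frac1{m-1}\sum_i(a_i-\bar a)(a'_i-\bar a')$ and $\Sv(\bm a):=\Sv(\bm a,\bm a)$. Let $\|\cdot\|^2$ be the sum of the squared entries of a vector or matrix. We abbreviate
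\begin{gather*}
v:=\mu(1-\mu),\qquad \theta:=1-2\mu,\qquad \Delta:=\mu_{4c}-\mu_{2c}^2,\\
\lambda:=\frac n{n-1},\qquad \eta:=\frac{n^3}{(n-1)(n-2)(n-3)}.
\end{gather*}
The model enters through
\[
w_i:=\alpha_i+(1-\mu)\beta_i+\mu\gamma_i,\qquad
T_{ik}:=\frac{\gamma_i}{|\N_i|}\,\mathbb I\{k\in\N_i\},\qquad D:=T+T^\top .
\]
The clustering enters through the $N\times M$ matrix $G_{ij}:=\mathbb I\{i\in\calC_j\}$. For $\bm a\in\mathbb R^N$, the vector of cluster totals is $\bm a^+:=G^\top\bm a$. The projection $P:=I-GG^\top/n$ subtracts cluster means.

For a symmetric $m\times m$ matrix $C$ with off-diagonal row sums $r_i:=\sum_{k\neq i}C_{ik}$, the \emph{U-centered} matrix $C^\circ$ has zero diagonal and off-diagonal entries
\[
C^\circ_{ik}:=C_{ik}-b_i(C)-b_k(C),\qquad\text{where}\quad
b_i(C):=\frac{r_i}{m-2}-\frac{\sum_k r_k}{2(m-1)(m-2)}.
\]
Its rows sum to zero, because $(m-2)b_i(C)+\sum_kb_k(C)=r_i$.

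Let $D^{[j]}$ be the diagonal block of $D$ on $\calC_j$, and let $\bm b\in\mathbb R^N$ have restriction $\bm b^{(j)}:=\bm b(D^{[j]})$ to $\calC_j$. Define
\[
A:=D+2\operatorname{diag}(\bm b),\quad \bm u:=\bm w-\theta\bm b,\qquad
K:=G^\top AG,\quad L:=PAG,\quad B:=PAP.
\]
The matrices $K$, $L$ and $B$ describe interference between two clusters, between a unit and a cluster, and between two units. We summarize them by
\begin{gather*}
g_j:=\tfrac12K_{jj}-b_j(K),\qquad
h_i:=L_{ij}-\frac1{M-1}\sum_{l\neq j}L_{il}\quad(i\in\calC_j),\\
R:=M\sum_{j=1}^M\sum_{i\in\calC_j}\Sv\big((L_{il})_{l\neq j}\big),
\end{gather*}
and by the sums $\Bin$ and $\Bout$ of $B_{ik}^2$ over the pairs $i<k$ in the same cluster and in different clusters, respectively.

\begin{theorem}\label{thm:closed}
Under the model \eqref{eq:model}, we have $(Nv)^2\var[\hat\tau]=\sum_{r=1}^{10}c_r\phi_r$, where
\[
\renewcommand{\arraystretch}{1.4}
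\begin{array}{r|l|l}
r&\phi_r&c_r\\\hline
1&\mu_{2c}&M\,\Sv(\bm u^+)\\
2&\mu_{3c}&2M\,\Sv(\bm u^+,\bm g)\\
3&\Delta&M\,\Sv(\bm g)-\frac{M}{2(M-2)(M-3)}\|K^\circ\|^2\\
4&\mu_{2c}^2&\frac{M(M-2)}{2(M-1)(M-3)}\|K^\circ\|^2\\
5&v-\mu_{2c}&\lambda\|P\bm u\|^2-\frac{n}{(n-2)(n-3)}\Bin\\
6&\theta\mu_{2c}-\mu_{3c}&2\lambda\,\bm h^\top P\bm u\\
7&\theta\mu_{3c}-\Delta&\lambda\big(\|\bm h\|^2-\frac{R}{M-1}\big)\\
8&\mu_{2c}(v-\mu_{2c})&c_7+\lambda R\\
9&(v-\mu_{2c})^2&\eta\Bin+\lambda^2\Bout\\
10&\theta^2\mu_{2c}-2\theta\mu_{3c}+\Delta&\eta\Bin-\frac{\lambda^2}{M-1}\Bout
\end{array}
\]
Consequently, \eqref{eq:main} holds with
\begin{equation}\label{eq:coefficients}
\begin{aligned}
(Nv)^2V_0&=vc_5+v^2c_9,\\
(Nv)^2V_1&=c_1-c_5+\theta c_6+vc_8-2vc_9+\theta^2c_{10},\\
(Nv)^2V_2&=c_4-c_8+c_9,\\
(Nv)^2V_3&=c_2-c_6+\theta c_7-2\theta c_{10},\\
(Nv)^2V_4&=c_3-c_7+c_{10}.
\end{aligned}
\end{equation}
\end{theorem}

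The proof is in Appendix~\ref{proof:closed}. The first four terms come from the first stage of the design, and the other six from the second stage.

\subsection{Comparison with the original coefficients}
\label{sec:comparison}

This subsection is not needed for either theorem. It relates \eqref{eq:coefficients} to the formulas in Appendix~C.5 of \citet{cai2022}. Let $g^*_j:=\frac12(G^\top DG)_{jj}$, let $L^*$ be $PDG$ with its row means subtracted, and let $h^*_i:=L^*_{ij}$ for $i\in\calC_j$. In our notation, the original coefficients $V_0^*,\dots,V_4^*$ are given by \eqref{eq:coefficients} with each $c_r$ replaced by
\begin{align*}
c_1^*&=M\,\Sv(\bm w^+),& c_6^*&=2\lambda\,(\bm h^*)^\top P\bm w,\\
c_2^*&=2M\,\Sv(\bm w^+,\bm g^*),& c_7^*&=\lambda\|\bm h^*\|^2,\\
c_3^*&=M\,\Sv(\bm g^*),& c_8^*&=\lambda\|L^*\|^2,\\
c_4^*&=\tfrac M2\textstyle\sum_j\Sv\big((K_{jl})_{l\neq j}\big),& c_9^*&=\tfrac12\lambda^2\|PDP\|^2,\\
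c_5^*&=\lambda\|P\bm w\|^2,& c_{10}^*&=\tfrac12\lambda^2\textstyle\sum_j\|(PDP)^{[j]}\|^2.
\end{align*}
Here we have corrected two misprints. As printed, the first term of their $V_2$ lacks the factor $M$ that it has in their Lemma~22, and the last term of their $V_1$ has a surplus factor $N^2$.

\begin{proposition}\label{prop:comparison}
Suppose that $1/v$ and $\max_i\big(|w_i|+\sum_k|D_{ik}|\big)$ are bounded, and let $\epsilon:=M^{-1}+n^{-1}$. Then $c_r-c_r^*$ is $O(\epsilon Nn)$ for $r\leqslant4$ and $O(\epsilon N)$ for $r\geqslant5$. In particular, $V_k-V_k^*=O(N^{-1}+M^{-2})$ for $k=0,\dots,4$.
\end{proposition}

The proof is in Appendix~\ref{proof:comparison}. The maximum is bounded, for instance, when the outcome parameters are bounded and the graph is undirected with comparable degrees at adjacent units. The two groups of terms have natural sizes $Nn$ and $N$, so each original term is the leading part of the exact one. The next example shows that the corrections cannot be dropped if the remainder is to be $o(N^{-1})$.

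\begin{example}[Isolated cliques]\label{ex:cliques}
Let $n$ be even and $M$ a multiple of four. Let each cluster be a clique, with no edges between clusters. Take $\gamma_i=1$ in half of the clusters and $\gamma_i=-1$ in the rest, with $\alpha_i=-\gamma_i/2$ and $\beta_i=0$. Let $\bm\pi$ take the values $0,\frac12,1$ with frequencies $\frac14,\frac12,\frac14$. As $M,n\to\infty$ at any rates, $\var[\hat\tau]$ exceeds the value computed from $V_0^*,\dots,V_4^*$ by $(\frac12+o(1))N^{-1}$.
\end{example}

The calculation is in Appendix~\ref{proof:example}. Both misprinted terms vanish in this example, so they are not the cause of the gap.

\subsection{Extensions}

The proof of Theorem~\ref{thm:main} uses only the degree of the estimator. It applies equally to the mean-squared error, which therefore also has the form \eqref{eq:main}. If the outcomes are polynomials of degree $d$ in $\Z$, it shows that the variance depends on $\bm\pi$ only through its first $2d+2$ moments. Finally, if treated counts are rounded down, both theorems apply to the realized proportions $\lfloor n\pi_j\rfloor/n$.

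\section{Conclusion and Practical Considerations}
\label{sec:conclusion}

The five-term variance formula has two causes: the estimator is quadratic, and the design ignores the order of the entries of $\bm\pi$. Because the formula is exact, an experimenter may compare saturation designs through their first four moments even when the clusters are few or small. As in \citet{cai2022}, the coefficients involve unknown outcome parameters, so using them requires prior information or a pilot study.

\appendix

\section{Analysis of the Variance under Linear Interference}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $\calM_d$ be the linear span of $1$ and the products $\mu_{a_1c}\cdots\mu_{a_rc}$ with $a_1+\dots+a_r\leqslant d$, viewed as functions of a design $\bm\pi$ with mean $\mu$. We claim that $\E[f(\Z)]\in\calM_d$ for every fixed polynomial $f$ of degree at most $d$.

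Since $Z_i^2=Z_i$, we may take $f$ to be a product of at most $d$ distinct variables, of which $s_j$ belong to $\calC_j$. The second stage samples without replacement, so
\[
\E[f(\Z)\mid\bm x]=\prod_{j=1}^M\ \prod_{t=0}^{s_j-1}\frac{n(\mu+x_j)-t}{n-t}.
\]
This is a fixed polynomial of degree at most $d$ in $\bm x$. Over the first stage, a monomial $x_{j_1}^{a_1}\cdots x_{j_r}^{a_r}$ with distinct indices has expectation
\[
\frac{(M-r)!}{M!}\sum_{l_1,\dots,l_r\text{ distinct}}(\pi_{l_1}-\mu)^{a_1}\cdots(\pi_{l_r}-\mu)^{a_r}.
\]
The same sum over all tuples equals $M^r\mu_{a_1c}\cdots\mu_{a_rc}$. The tuples with ties, grouped by their pattern of ties, contribute sums of the displayed kind with fewer indices and the same total degree. Induction on $r$ proves the claim.

By \eqref{eq:model} and \eqref{eq:estimator}, $\hat\tau$ is a fixed polynomial of degree at most two in $\Z$. Since $\mu_{1c}=0$, the claim gives
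\[
\E[\hat\tau]\in\calM_2=\operatorname{span}\{1,\mu_{2c}\},\qquad
\E[\hat\tau^2]\in\calM_4=\operatorname{span}\{1,\mu_{2c},\mu_{2c}^2,\mu_{3c},\mu_{4c}\}.
\]
Hence $\var[\hat\tau]=\E[\hat\tau^2]-\E[\hat\tau]^2\in\calM_4$, which is \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}
\label{proof:closed}

We use two lemmas, each at both stages of the design. They are proved in the next two subsections.

\begin{lemma}\label{lem:linear}
Let $\bm\xi$ be a uniformly random permutation of a fixed vector of length $m\geqslant2$. For $\bm a,\bm a'\in\mathbb R^m$ and real functions $f,\tilde f$,
\[
\cov\Big[\sum_ia_if(\xi_i),\ \sum_ia'_i\tilde f(\xi_i)\Big]=m\,\Sv(\bm a,\bm a')\cov[f(\xi_1),\tilde f(\xi_1)].
\]
\end{lemma}

\begin{lemma}\label{lem:quadratic}
Let the indices of a bounded random vector $\bm\xi$ be partitioned into blocks of size at least four, and let its law be invariant under permutations within blocks. Let $C$ be a symmetric matrix with zero diagonal, each of whose rows sums to zero over each block. Then $Q:=\frac12\bm\xi^\top C\bm\xi$ satisfies $\E[Q\mid\xi_i]=0$ for every $i$, and
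\[
\E[Q^2]=\sum_{i<k}C_{ik}^2\;\E\big[\xi_i\xi_k(\xi_i-\xi_{i'})(\xi_k-\xi_{k'})\big],
\]
where $i'$ is in the block of $i$, $k'$ is in the block of $k$, and $i,k,i',k'$ are distinct.
\end{lemma}

\noindent\textbf{Decomposition.}
Let $X_i:=Z_i-\mu$. Then $Nv\hat\tau=\sum_iX_iY_i(\Z)$, and $Y_i(\Z)=\alpha_i+\beta_iZ_i+\mu\gamma_i+(T\X)_i$. Because $Z_i$ is binary, $X_iZ_i=v+(1-\mu)X_i$ and $X_i^2=v+\theta X_i$. Using these two identities in turn,
\begin{equation}\label{eq:quadratic}
Nv\hat\tau=\text{const}+\bm w^\top\X+\tfrac12\X^\top D\X
=\text{const}+\bm u^\top\X+\tfrac12\X^\top A\X .
\end{equation}
Substituting $\X=G\bm x+P\Z$ gives $Nv\hat\tau=\text{const}+F_1+F_2+F_3$, where
\[
F_1:=\bm x^\top\bm u^++\tfrac12\bm x^\top K\bm x,\qquad
F_2:=\Z^\top(P\bm u+L\bm x),\qquad
F_3:=\tfrac12\Z^\top B\Z .
\]
The diagonal of $A$ was chosen so that $A^{[j]}=(D^{[j]})^\circ+\bm b^{(j)}\bm 1^\top+\bm 1(\bm b^{(j)})^\top$. Hence $B^{[j]}=(D^{[j]})^\circ$, and $B$ has zero diagonal. Also $BG=0$. So Lemma~\ref{lem:quadratic} applies to $\Z$ given $\bm x$, with the clusters as blocks, and yields $\E[F_3\mid\bm x,Z_i]=0$ for every $i$. Therefore $\E[F_3\mid\bm x]=\E[F_2F_3\mid\bm x]=0$. Moreover $\E[F_2\mid\bm x]=0$, because $P\bm u+L\bm x$ sums to zero over each cluster. The three parts are thus uncorrelated:
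\[
(Nv)^2\var[\hat\tau]=\var[F_1]+\E[F_2^2]+\E[F_3^2].
\]

\medskip\noindent\textbf{Term 1.}
Since $\sum_jx_j=0$, we have $F_1=\sum_j(u_j^+x_j+g_jx_j^2)+\frac12\bm x^\top K^\circ\bm x$. By Lemma~\ref{lem:quadratic} with a single block, the last summand is uncorrelated with the others. The two lemmas then give
\begin{equation}\label{eq:term1}
\var[F_1]=M\big\{\Sv(\bm u^+)\mu_{2c}+2\,\Sv(\bm u^+,\bm g)\mu_{3c}+\Sv(\bm g)\Delta\big\}+\tfrac12\|K^\circ\|^2\kappa,
\end{equation}
where $\kappa:=\E[x_1^2x_2^2]-2\E[x_1^2x_2x_3]+\E[x_1x_2x_3x_4]$. Multiply $\sum_jx_j^2=M\mu_{2c}$ by $x_1^2$, multiply $\sum_jx_j=0$ by $x_1^3$, $x_1^2x_2$ and $x_1x_2x_3$, and take expectations. This gives, in order,
\begin{align*}
\E[x_1^2x_2^2]&=\frac{M\mu_{2c}^2-\mu_{4c}}{M-1},&
\E[x_1^3x_2]&=-\frac{\mu_{4c}}{M-1},\\
\E[x_1^2x_2x_3]&=\frac{2\mu_{4c}-M\mu_{2c}^2}{(M-1)(M-2)},&
\E[x_1x_2x_3x_4]&=-\frac{3\,\E[x_1^2x_2x_3]}{M-3}.
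\end{align*}
Hence $\kappa=\frac{M(M-2)}{(M-1)(M-3)}\mu_{2c}^2-\frac{M}{(M-2)(M-3)}\Delta$, and \eqref{eq:term1} equals $\sum_{r=1}^4c_r\phi_r$.

\medskip\noindent\textbf{Term 2.}
For $i\in\calC_j$, let $q_j:=\var[Z_i\mid\bm x]=v+\theta x_j-x_j^2$. Expanding,
\[
\E[q_j]=\phi_5,\qquad \E[q_jx_j]=\phi_6,\qquad \E[q_jx_j^2]=\phi_7+\phi_8,\qquad \var[q_j]=\phi_{10}.
\]
The clusters are independent given $\bm x$, so Lemma~\ref{lem:linear} in each cluster gives
\[
\E[F_2^2\mid\bm x]=\lambda\sum_jq_j\sum_{i\in\calC_j}(P\bm u+L\bm x)_i^2 .
\]
Given $x_j$, the other $M-1$ coordinates of $\bm x$ are uniformly permuted. Each has mean $-\frac{x_j}{M-1}$ and variance $\frac M{M-1}\big(\mu_{2c}-\frac{x_j^2}{M-1}\big)$. By Lemma~\ref{lem:linear} again, for $i\in\calC_j$,
\[
\E\big[(P\bm u+L\bm x)_i^2\mid x_j\big]=\big((P\bm u)_i+h_ix_j\big)^2+M\,\Sv\big((L_{il})_{l\neq j}\big)\Big(\mu_{2c}-\frac{x_j^2}{M-1}\Big).
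\]
Multiplying by $\lambda q_j$, taking expectations and summing over units,
\begin{equation}\label{eq:term2}
\E[F_2^2]=\lambda\|P\bm u\|^2\phi_5+c_6\phi_6+c_7(\phi_7+\phi_8)+\lambda R\,\phi_8 .
\end{equation}

\medskip\noindent\textbf{Term 3.}
Apply Lemma~\ref{lem:quadratic} to $\Z$ given $\bm x$. The weight of $B_{ik}^2$ is the conditional probability that $i,k$ are treated and $i',k'$ are not. If $i\in\calC_j$ and $k\in\calC_l$ with $j\neq l$, this is $\lambda^2q_jq_l$. If both lie in $\calC_j$, which has $t$ treated units, then $t(n-t)=n^2q_j$ and the probability is
\[
\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}=\eta q_j^2-\frac{n\,q_j}{(n-2)(n-3)}.
\]
Now $\E[q_j^2]=\phi_9+\phi_{10}$. Since $\sum_jq_j$ is constant, $\E[q_jq_l]=\phi_9-\phi_{10}/(M-1)$ for $j\neq l$. Therefore
\begin{equation}\label{eq:term3}
\E[F_3^2]=\lambda^2\Bout\Big(\phi_9-\frac{\phi_{10}}{M-1}\Big)+\Bin\Big(\eta(\phi_9+\phi_{10})-\frac{n\,\phi_5}{(n-2)(n-3)}\Big).
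\end{equation}
The sum of \eqref{eq:term2} and \eqref{eq:term3} is $\sum_{r=5}^{10}c_r\phi_r$, which proves the first assertion. Collecting the coefficients of $1,\mu_{2c},\mu_{2c}^2,\mu_{3c}$ and $\Delta$ gives \eqref{eq:coefficients}. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Let $\sigma:=\cov[f(\xi_1),\tilde f(\xi_1)]$. Since $\sum_k\tilde f(\xi_k)$ is constant, symmetry gives $\cov[f(\xi_i),\tilde f(\xi_k)]=-\sigma/(m-1)$ for $i\neq k$. The covariance in the lemma is thus
\[
\frac{\sigma}{m-1}\Big(m\sum_ia_ia'_i-\sum_ia_i\sum_ka'_k\Big),
\]
which equals $m\,\Sv(\bm a,\bm a')\,\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:quadratic}}

Fix $i\neq k$. For a pair $\{s,t\}$ of distinct indices, $\E[\xi_s\xi_t\mid\xi_i,\xi_k]$ depends only on the blocks that the pair joins and on $\{s,t\}\cap\{i,k\}$. Consider the pairs joining two given blocks, which may be equal. The entries $C_{st}$ sum to zero over all of these pairs, over those containing $i$, and over those containing $k$. So the pairs containing both $i$ and $k$, only $i$, only $k$, and neither have totals $c,-c,-c,c$. Here $c=C_{ik}$ if the two blocks are those of $i$ and $k$, and $c=0$ otherwise. Hence
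\[
\E[Q\mid\xi_i,\xi_k]=C_{ik}\,\E\big[(\xi_i-\xi_{i'})(\xi_k-\xi_{k'})\mid\xi_i,\xi_k\big].
\]
Given $\xi_i$ alone, the product on the right has mean zero, because exchanging $k$ and $k'$ changes its sign. Thus $\E[Q\mid\xi_i]=0$. Multiplying the display by $C_{ik}\xi_i\xi_k$, taking expectations and summing over $i<k$ gives the formula for $\E[Q^2]$. \qed

\section{Analysis of the Original Coefficients}

\subsection{Proof of Proposition~\ref{prop:comparison}}
\label{proof:comparison}

Write $|\cdot|_\infty$ for the largest absolute row sum of a matrix or column vector. This norm is submultiplicative, with $|P|_\infty\leqslant2$, $|G|_\infty=1$ and $|G^\top|_\infty=n$. The hypothesis gives $|\bm b|_\infty=O(1/n)$. In this norm, therefore, $\bm u$, $L$ and $B$ are $O(1)$, and they differ from $\bm w$, $PDG$ and $PDP$ by $O(1/n)$. Likewise $K=O(n)$, $\bm b(K)=O(n/M)$ and $K^\circ=O(n)$. It follows that $\|K^\circ\|^2=O(Nn)$ and that $R$, $\Bin$ and $\Bout$ are $O(N)$.

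The entries of $\bm u^+$ and $\bm g$ are $O(n)$, and they differ from those of $\bm w^+$ and $\bm g^*$ by $O(\epsilon n)$. The $K^\circ$ term in $c_3$ is $O(Nn/M)$. This settles $r\leqslant3$. For $r=4$, substitute $K_{jl}=K^\circ_{jl}+b_j(K)+b_l(K)$. The rows and columns of $K^\circ$ sum to zero, so the cross terms cancel and
\[
\sum_j\Sv\big((K_{jl})_{l\neq j}\big)=\frac{\|K^\circ\|^2}{M-2}+\sum_j\Sv\big((b_l(K))_{l\neq j}\big)=\frac{\|K^\circ\|^2}{M-2}+O(n^2/M).
\]
Thus $c_4$ and $c_4^*$ both equal $\frac12\|K^\circ\|^2+O(Nn/M)$.

For $r\geqslant5$, note that centering a vector of length $M$ or $M-1$ with bounded absolute sum changes each entry, and the sum of squares, by $O(1/M)$. So for $i\in\calC_j$, both $h_i$ and $h_i^*$ equal $L_{ij}+O(\epsilon)$, and both
\[
h_i^2+M\,\Sv\big((L_{il})_{l\neq j}\big)\qquad\text{and}\qquad\sum_l(L^*_{il})^2
\]
equal $\sum_lL_{il}^2+O(\epsilon)$. Over any set of columns, the sums of squares of row $i$ of $B$ and of $PDP$ differ by $O(1/n)$. Summing over $i$ and using $\lambda,\eta=1+O(1/n)$ gives $c_r-c_r^*=O(\epsilon N)$. The last assertion follows from \eqref{eq:coefficients}, since $\epsilon Nn/N^2=M^{-2}+N^{-1}$. \qed

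\subsection{Proof of Example~\ref{ex:cliques}}
\label{proof:example}

Here $v=1/4$, $\theta=0$, $\Delta=1/64$ and $\bm w=\bm 0$. Let $s_j=\pm1$ be the value of $\gamma_i$ on $\calC_j$, so that $\Sv(\bm s)=M/(M-1)$. By \eqref{eq:quadratic},
\[
Nv\hat\tau=\text{const}+\sum_j\frac{s_j}{n-1}\Big(n^2x_j^2-\frac n4\Big),
\]
and Lemma~\ref{lem:linear} gives $\var[\hat\tau]=\lambda^2/(4(M-1))$.

On the other hand, $PDG=0$ and $K$ is diagonal. Also $g_j^*=ns_j$, and $PDP$ is block diagonal with blocks $-\frac{2s_j}{n-1}P^{[j]}$. The only nonzero starred terms are therefore $c_3^*=N^2/(M-1)$ and $c_9^*=c_{10}^*=2\lambda^2M/(n-1)$. The original coefficients thus give the value $1/(4(M-1))+O(1/(Nn))$. Since $\lambda^2-1=(2+o(1))/n$, the difference is $(\frac12+o(1))N^{-1}$. \qed

\end{document}
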